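# Threat points in evidential cooperation: an impossibility theorem and a sharp approximation bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *threat point* is an equilibrium of the game in which players choose disagreement actions and are then paid according to a bargaining solution. Nash (1953) proved existence for two players. Treutlein (2023) considers the threat point as a default outcome for *evidential cooperation in large worlds* (ECL), and conjectures that existence extends to his additively separable model with any number of types.

I show that the conjecture is false, and that the failure extends far beyond the Nash bargaining solution. Consider individually rational solutions that are weakly Pareto optimal, invariant to affine transformations, independent of outcomes that are not individually rational, and non-dictatorial when splitting a dollar. With three or more players, each such solution lacks a threat point in some finite additively separable game. With two players and strong Pareto optimality, the solutions in this class that always have a threat point in such games are exactly the weighted Nash solutions. Neither result assumes continuity.

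Finally, I determine how much of the conjecture survives approximately. For any individually rational solution, every finite additively separable game has threats at which no player can gain more than half of their payoff range by deviating. As a bound valid for all numbers of players, one half is best possible for the Nash solution.

## 1 Introduction

ECL is the idea that similar agents in causally disconnected parts of a large universe can gain by taking each other's values into account (Oesterheld, 2017). Treutlein (2023) models it as bargaining between value systems. Since the agents cannot interact, he assumes that utilities are *additively separable*: each player produces a vector of payoffs for everyone, and these vectors are added up.

A bargaining solution needs a disagreement point, and choosing one is the first open problem on Treutlein's list. One candidate is the Nash equilibrium, but he shows that it can conflict with coalitional stability. The other is the threat point. Here, each player announces the action they will take if bargaining fails, choosing it to maximize their own payoff in the resulting compromise.

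Treutlein proves that the Nash bargaining solution (NBS) computed from a threat point is a dependency equilibrium, his equilibrium concept for ECL. This result has content only in games that have a threat point. He expects that Nash's existence proof carries over to his model, although uniqueness may not (Treutlein, 2023, Sec. 6.1). In this report, I determine how far Nash's existence theorem can be extended.

### 1.1 Summary

All results concern finite additively separable games and individually rational solutions. I call a solution *local* if it ignores outcomes that leave some player below their disagreement payoff. I call it *non-dictatorial* if, when the players split a dollar, nobody gets all of it.

**Three or more players.** The NBS has no threat point in a game in which three players have two, three and one actions, respectively (Example 1). More generally, for any $n\ge3$, every weakly Pareto optimal, affinely invariant, local and non-dictatorial solution lacks a threat point in some $n$-player game (Theorem 6). This covers all weighted Nash solutions and the usual Kalai–Smorodinsky solution. None of the four axioms can be dropped (Proposition 7).

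**Two players.** Given the same axioms with strong Pareto optimality, threat points exist in all two-player games if and only if the solution is a weighted NBS (Theorem 9). Under these axioms, Nash's theorem thus extends neither to more players nor beyond the weighted Nash solutions.

**Approximate threat points.** Measure payoffs from each player's worst feasible outcome. There are always threats at which no deviation more than doubles the deviator's payoff, so nobody can gain more than half of their payoff range (Theorem 11). The same threats work for all solutions. For the symmetric NBS and an unrestricted number of players, neither the factor two nor the fraction one half can be improved (Theorem 12).

### 1.2 Outline

- In Section 2, I list assumptions and the standard results I use.
- In Section 3, I give the three-player example and introduce the model.
- In Sections 4 and 5, I treat the cases $n\ge3$ and $n=2$.
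- In Section 6, I give matching bounds for approximate threat points.
- In Sections 7 and 8, I discuss consequences for ECL and open questions. Two longer proofs are in the appendices.

### 1.3 Related work

Two-player threat games go back to Nash (1953) and Raiffa (1953). Kalai and Rosenthal (1978) and Tijs and Jansen (1982) give further existence results for two players. Harsanyi's (1963) $n$-player theory evaluates threats at fixed utility weights. That is a different equilibrium condition from the one studied here, where a deviation can change the weights supporting the compromise.

The closest work is Kaneko and Mao (1996). They study the direct $n$-player extension of Nash's game and show that it loses properties of the two-player case, including uniqueness of equilibrium payoffs. I have not been able to consult their full text, so I claim no priority for the bare possibility of nonexistence under the NBS in general games. I know of no earlier impossibility theorem covering a whole axiomatic class of solutions, and of no sharp bound for approximate threat points.

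Several ideas below have precedents. Chun and Thomson (1990) characterize weighted egalitarian solutions by concavity in the disagreement point. The first step in the proof of Theorem 6 exploits the resulting tension between concavity and scale invariance. Peters and van Damme (1991) characterize the weighted Nash solutions using locality together with convexity and continuity axioms on the disagreement point. Theorem 9 is in the same spirit, but assumes existence of equilibria instead.

The weights in Theorem 11 are Lindahl prices, and the inequality used there adapts the argument that Lindahl outcomes lie in the core (Foley, 1970; see also Elliott and Golub, 2019). The construction for Theorem 12 borrows the modulo game from implementation theory (e.g., Saijo, 1988).

## 2 Preliminaries

I make the following assumptions.

1. Each player has finitely many actions and may randomize. Feasible sets are therefore polytopes. The counterexamples also apply to any larger class of games.
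2. Players may dispose of utility. This allows me to include weakly Pareto optimal solutions. Strongly Pareto optimal solutions never dispose of anything.
3. I use complete information notation. Section 7 translates the results to Treutlein's Bayesian model, whose types play the role of my players.

For vectors, $x\ge y$ and $x\gg y$ denote weak and strict inequality in every coordinate. I write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, and $[0,x]$ for the segment from $0$ to $x$.

I use two standard results.

- **Kakutani (1941).** A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.
- **Debreu (1952), Fan (1952), Glicksberg (1952).** A game with nonempty compact convex Euclidean strategy sets has a Nash equilibrium if each payoff is continuous in the profile and quasiconcave in the player's own strategy.

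## 3 Threat game model

### 3.1 Example

**Example 1.** There are three players. Let
$$u=(1,-1,-5),\qquad v=(-2,-1,1),\qquad r=(1,-1,1).$$
Player 1 can produce the payoff vector $0$ or $u$. Player 2 can produce $0$, $v$ or $4r$. Player 3 can only produce $0$. Mixed threats lead to a disagreement point
$$d=pu+qv+\gamma r,\qquad 0\le p\le1,\quad q,\gamma\ge0,\quad q+\gamma/4\le1.$$
The feasible set $F$ consists of all such points. The NBS maximizes the product of the gains over $d$, omitting players who cannot gain.

The set $F$ lies in the wedge $W=\{x: x_1+x_2\le0,\ x_2+x_3\le0\}$. At $d$, the two constraints have slack $3q$ and $6p$. To find the NBS in $W$, let $t$ be player 2's gain and maximize $(3q-t)\,t\,(6p-t)$ over $0\le t\le\min\{3q,6p\}$. This gives
$$t=q+2p-\sqrt{(q-p)^2+3p^2},$$
which is also correct if $pq=0$. The outcome is
$$(\varphi(p,q)+\gamma)\,r,\qquad\text{where }\varphi(p,q):=\sqrt{(q-p)^2+3p^2}-p.$$
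The function $\varphi$ is nonnegative, convex, and at most $1$ at the corners of the unit square. So if $\gamma\le3$, the outcome lies in $[0,4r]\subseteq F$ and is also the NBS in $F$. If $\gamma>3$, player 2 gets at most $-d_1=2q-p-\gamma<-1$.

Player 2's unique best response is therefore $q=p$ and $\gamma=0$, with payoff $-(\sqrt3-1)p$. But then player 1 is not best responding. If $p=q>0$, switching to $p=0$ raises player 1's payoff from $(\sqrt3-1)q$ to $q$. If $p=q=0$, switching to $p=1$ raises it from $0$ to $1$. Hence, there is no threat point.

Intuitively, player 2 wants to match player 1's threat, and player 1 wants to avoid being matched. Mixing does not resolve this conflict, because player 1's payoff is convex in their own mixing probability.

### 3.2 Formal setup

**Definition 2.** A *game* is a tuple $(F_1,\dots,F_n)$ of nonempty polytopes in $\mathbb R^n$. An action $a_i\in F_i$ gives utility $a_{i,j}$ to player $j$. The *feasible set* is $F=\sum_iF_i$.

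For a polytope $F$ and $d\in F$, let
$$D(F,d):=\{x\in\mathbb R^n: d\le x\le y\text{ for some }y\in F\}.$$
A *solution* for $n$ players is a function $\mu$ on such pairs with $\mu(F,d)\in D(F,d)$.

Individual rationality is thus part of the definition. For weights $\nu\gg0$ summing to one, the *weighted NBS* $\mu^\nu$ maximizes $\prod_i(x_i-d_i)^{\nu_i}$ over $D(F,d)$. As in Treutlein (2023, Sec. 6.1), the product runs over the players who can gain in $D(F,d)$. The *symmetric NBS* has equal weights.

**Definition 3.** Let $a\in\prod_iF_i$ and $d=\sum_ia_i$. Then $d$ is a *threat point* for $\mu$ if
$$\mu_i(F,d)\ge\mu_i(F,d-a_i+a_i')\qquad\text{for all }i\text{ and }a_i'\in F_i.$$
A solution *guarantees threat points* if every $n$-player game has one.

I will need one elementary fact. Write the polyhedron $C:=F-\mathbb R^n_{\ge0}$ as $\{x:\eta^k\cdot x\le c_k\text{ for all }k\}$, with finitely many $\eta^k\ge0$. For $b\in C$ and nonzero $w\ge0$,
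$$t_w(b):=\max\{t:b+tw\in C\}=\min_{k:\ \eta^k\cdot w>0}\frac{c_k-\eta^k\cdot b}{\eta^k\cdot w}.\tag{1}$$
In particular, $t_w$ is continuous and concave on $C$.

### 3.3 Axioms

Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_n\}$. The *weights* of a solution $\mu$ are $\nu:=\mu(\Delta,0)$, the shares in which it splits a dollar.

**Axiom 4.** I consider the following requirements.

1. *Weak Pareto optimality.* No $y\in F$ satisfies $y\gg\mu(F,d)$.
2. *Affine invariance.* If $\phi(x)=(s_ix_i+b_i)_i$ with all $s_i>0$, then $\mu(\phi(F),\phi(d))=\phi(\mu(F,d))$.
3. *Locality.* If $D(F,d)=D(F',d)$, then $\mu(F,d)=\mu(F',d)$.
4. *Non-dictatorship.* The weight vector $\nu$ is not one of $e_1,\dots,e_n$.

*Strong Pareto optimality* requires that no $y\in F$ satisfy $y\ge\mu(F,d)$ and $y\ne\mu(F,d)$. Locality is also known as independence of non-individually rational outcomes. Given (1), the weights sum to one, so (4) says that at least two of them are positive. This holds for any *anonymous* solution, that is, one that commutes with permutations of the players.

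**Lemma 5.** *Let $\mu$ be affinely invariant and local. If $D(F,d)=\{x\ge d:\lambda\cdot x\le c\}$ with $\lambda\gg0$, then*
$$\mu_i(F,d)=d_i+\nu_i\,\frac{c-\lambda\cdot d}{\lambda_i}.$$

*Proof.* By locality, we may replace $F$ by $D(F,d)$. This set is either $\{d\}$ or the image of $\Delta$ under the map $x\mapsto(d_i+x_i(c-\lambda\cdot d)/\lambda_i)_i$. ∎

## 4 Three or more players

### 4.1 The impossibility theorem

**Theorem 6.** *Let $n\ge3$. No solution satisfying Axiom 4 guarantees threat points.*

As in Example 1, two players will each control the slack in one of two linear constraints. The difficulty is that the axioms determine $\mu$ only when one constraint is redundant. Elsewhere, $\mu$ may be very irregular, so the game has to be adapted to $\mu$.

*Proof.* **Step 1: some player gains from a second constraint.** Let $\lambda=(1,\dots,1)$ and $\lambda'=(1,2,\dots,n)$. For $\alpha,\beta\ge0$, define
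$$K(\alpha,\beta):=\{z\ge0:\lambda\cdot z\le\alpha,\ \lambda'\cdot z\le\beta\},\qquad g(\alpha,\beta):=\mu(K(\alpha,\beta),0).$$
Choose $k<l$ with $\nu_k,\nu_l>0$, and take $\alpha=1$ and $\beta=k+\frac12$. Suppose that
$$g_i(\alpha,\beta)\le\nu_i\min\{\alpha/\lambda_i,\ \beta/\lambda_i'\}\qquad\text{for all }i.$$
Then $\lambda\cdot g<\alpha$, with strictness coming from coordinate $l$. Similarly, $\lambda'\cdot g<\beta$, with strictness coming from coordinate $k$. This contradicts weak Pareto optimality.

After exchanging the names of the two constraints if necessary, there are hence a player $i$ and $\alpha,\beta>0$ with $g_i(\alpha,\beta)>\nu_i\alpha/\lambda_i$. Fix this player $i$. From now on, I use only that $\lambda,\lambda'\gg0$ and that the ratios $\lambda'_k/\lambda_k$ are distinct.

Let $\kappa:=\max_k\lambda'_k/\lambda_k$, and define
$$h_k(\alpha,\beta):=g_k(\alpha,\beta)-\nu_k\alpha/\lambda_k\qquad(k=1,\dots,n).$$
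Affine invariance, feasibility and Lemma 5 give, respectively,
$$h(t\alpha,t\beta)=t\,h(\alpha,\beta)\ \text{ for }t>0,\qquad\lambda\cdot h\le0,\qquad h(\alpha,\beta)=0\ \text{ if }\beta\ge\kappa\alpha.\tag{2}$$
By the choice of $i$, we have $h_i(1,w)>0$ for some $w\in(0,\kappa)$.

**Step 2: an auxiliary game without an equilibrium.** The function
$$M(\sigma):=\sup_{0\le w\le\kappa}\big(h_i(1,w)+\sigma w\big)$$
is finite and convex, and $M(0)>0$. Fix $\sigma\in(0,M(0)/\kappa)$ at which $M$ is differentiable. Every maximizer $w$ is a subgradient of $M$ at $\sigma$, so there is at most one maximizer.

If a maximizer $w^*$ exists, then
$$h_i(1,w^*)=M(\sigma)-\sigma w^*\ge M(0)-\sigma\kappa>0.$$
By (2), some player $j\ne i$ has $h_j(1,w^*)<0$. Fix $\tau$ with $0<\tau<-h_j(1,w^*)$. If there is no maximizer, take any $j\ne i$ and $\tau=1$.

In the auxiliary game, player $i$ chooses $\beta\in[0,\kappa]$ and receives $h_i(\alpha,\beta)+\sigma\beta$. Player $j$ chooses $\alpha\in[0,1]$ and receives $h_j(\alpha,\beta)+\tau\alpha$. Suppose $(\alpha,\beta)$ is a pure equilibrium.

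- Assume $\beta\ge\kappa\alpha$. Any $\beta'\in[\kappa\alpha,\kappa]$ gives player $i$ the payoff $\sigma\beta'$, so $\beta=\kappa$. Then any $\alpha'\in[0,1]$ gives player $j$ the payoff $\tau\alpha'$, so $\alpha=1$. Now player $i$ receives $\sigma\kappa<M(\sigma)$ and has a profitable deviation.
- Assume $\beta<\kappa\alpha$. Then $\alpha>0$, and player $i$ can obtain $\alpha(h_i(1,w)+\sigma w)$ for any $w\in[0,\kappa]$. So the maximizer exists and $\beta/\alpha=w^*$. Player $j$ receives $\alpha(h_j(1,w^*)+\tau)<0$, but would receive $0$ by choosing $\alpha'=0$.

Both cases are contradictory, so there is no pure equilibrium.

**Step 3: an additively separable game containing the auxiliary game.** Since $n\ge3$ and the ratios $\lambda_k'/\lambda_k$ are distinct, the vectors $\lambda,\lambda',e_k$ are linearly independent for every $k$. We can thus choose $u,v\in\mathbb R^n$ with
$$\begin{aligned}\lambda\cdot u&=0,&\lambda'\cdot u&=-1,&u_i&=\sigma,\\ \lambda\cdot v&=-1,&\lambda'\cdot v&=0,&v_j&=\tau-\nu_j/\lambda_j.\end{aligned}$$
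Let $r^1,\dots,r^{n-2}$ be a basis of $\{x:\lambda\cdot x=\lambda'\cdot x=0\}$. Every vector can be written as
$$x=-(\lambda'\cdot x)\,u-(\lambda\cdot x)\,v+\sum_m\xi_m(x)\,r^m,$$
where the $\xi_m$ are linear functionals.

Each $r\in\mathcal R:=\{\pm r^1,\dots,\pm r^{n-2}\}$ has a negative coordinate, because $\lambda\cdot r=0$ and $r\neq0$. Assign $r$ to a player $o(r)$ with $r_{o(r)}<0$. One can think of $r$ as a gift that this player can make. Choose $\Gamma$ so large that
$$|\xi_m(z)|\le\frac\Gamma2\ \text{ for all }m\text{ and }z\in K(1,\kappa),\qquad\frac\Gamma2\,|r_{o(r)}|>\frac1{\lambda_{o(r)}}\ \text{ for all }r\in\mathcal R.\tag{3}$$

Give player $i$ the segment $[0,\kappa u]$, player $j$ the segment $[0,v]$, and player $o(r)$ the segment $[0,\Gamma r]$ for each $r\in\mathcal R$. Let $F_k$ be the sum of player $k$'s segments, or $\{0\}$ if there are none. Then
$$F=\{x:-1\le\lambda\cdot x\le0,\ -\kappa\le\lambda'\cdot x\le0,\ |\xi_m(x)|\le\Gamma\text{ for all }m\}.$$

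Consider any profile, with disagreement point $d=\beta u+\alpha v+\sum_{r\in\mathcal R}\gamma_rr$. We always have $D(F,d)\subseteq d+K(\alpha,\beta)$, and hence
$$d_k\le\mu_k(F,d)\le d_k+1/\lambda_k\qquad\text{for all }k.$$
If some $\gamma_r>\Gamma/2$, then by (3), player $k=o(r)$ can raise $d_k$ by more than $1/\lambda_k$ by setting $\gamma_r=0$. This is a profitable deviation.

Otherwise, $|\xi_m(d)|\le\Gamma/2$ for all $m$, and (3) gives $d+K(\alpha,\beta)\subseteq F$. So $D(F,d)=d+K(\alpha,\beta)$. Locality and affine invariance give $\mu(F,d)=d+g(\alpha,\beta)$, and this remains true when $\alpha$ or $\beta$ changes. Substituting the values of $u_i$ and $v_j$,
$$\begin{aligned}\mu_i(F,d)&=h_i(\alpha,\beta)+\sigma\beta+\text{terms independent of }\beta,\\ \mu_j(F,d)&=h_j(\alpha,\beta)+\tau\alpha+\text{terms independent of }\alpha.\end{aligned}$$
By Step 2, player $i$ or player $j$ has a profitable deviation. ∎

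### 4.2 Observations

**Proposition 7.** *For every $n\ge3$, any three of the four requirements in Axiom 4 are satisfied by a solution that guarantees threat points.*

*Proof.* By the Debreu–Fan–Glicksberg theorem, it suffices that each $\mu_i(F,\cdot)$ be continuous and quasiconcave. The three retained axioms are immediate in each of the following cases.

*Without weak Pareto optimality,* take $\mu(F,d)=d$.

*Without affine invariance,* take the egalitarian solution $d+t_{\mathbf 1}(d)\mathbf 1$. Its coordinates are continuous and concave by (1).

*Without non-dictatorship,* take $d+t_{e_1}(d)e_1$ and argue in the same way.

*Without locality,* take the solution of Kalai and Rosenthal (1978). Let $U_i=\max_{x\in F}x_i$, and move from $d$ towards $U$ as far as $C$ permits. If $U\in C$, the outcome is constant in $d$. Otherwise,
$$\mu(F,d)=U-\frac{U-d}{\rho(d)},\qquad\rho(d):=\min_{k:\ \eta^k\cdot U>c_k}\frac{\eta^k\cdot(U-d)}{\eta^k\cdot U-c_k}\ge1.$$
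This is continuous, and $\mu_i\le U_i$. For $s\le U_i$, the condition $\mu_i(F,d)\ge s$ is equivalent to $U_i-d_i\le(U_i-s)\rho(d)$. Since $\rho$ is concave, this condition defines a convex set. ∎

## 5 Two players

With two players, the vectors $u$ and $v$ above can no longer be chosen freely. Existence becomes possible, but it determines the solution up to its weights.

I first record a standard property of the NBS. Call a Pareto optimal point $x$ *regular* if it lies in the relative interior of an edge of the Pareto frontier. Let $\lambda\gg0$ be a normal to that edge. For weights $\nu\gg0$, define the affine function
$$L_x(d):=d_1-x_1+\nu_1\frac{\lambda\cdot(x-d)}{\lambda_1}=\frac{\nu_1\lambda_2(x_2-d_2)-\nu_2\lambda_1(x_1-d_1)}{\lambda_1}.$$

**Lemma 8.** *Let $n=2$, let $x$ be regular, and let $d\in F$. Then $\mu_1^\nu(F,d)-x_1$ has the same sign as $L_x(d)$.*

*Proof.* Suppose $x\gg d$. Along the Pareto frontier, the logarithm of the Nash product is strictly concave in player 1's payoff. Its derivative at $x$ is
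$$\frac{\nu_1}{x_1-d_1}-\frac{\lambda_1}{\lambda_2}\,\frac{\nu_2}{x_2-d_2},$$
which has the sign of $L_x(d)$. If $d=x$, both quantities in the lemma vanish.

Next, suppose $d_1\ge x_1$ and $d_2<x_2$, so that $L_x(d)>0$. If $d_1>x_1$, individual rationality gives $\mu_1^\nu>x_1$. If $d_1=x_1$, then points on the edge just to the right of $x$ strictly dominate $d$, so again $\mu_1^\nu>x_1$. Since $x$ is Pareto optimal, the only remaining case is $d_2\ge x_2$ and $d_1<x_1$, which is symmetric. ∎

**Theorem 9.** *Let $n=2$, and let $\mu$ be a strongly Pareto optimal solution satisfying Axiom 4, with weights $\nu$. Then $\mu$ guarantees threat points if and only if $\mu=\mu^\nu$.*

*Proof.* In Appendix A. ∎

The "if" direction is essentially Nash's theorem. The converse turns any single departure from $\mu^\nu$ into a game without a threat point.

**Corollary 10.** *Let $n\ge2$. A strongly Pareto optimal, affinely invariant, local and anonymous solution guarantees threat points if and only if $n=2$ and it is the symmetric NBS.*

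*Proof.* Such a solution has equal weights. Apply Theorems 6 and 9. ∎

## 6 Approximate threat points

One might hope for threats at which the incentive to deviate is at least small. To measure this independently of utility scales, let
$$\ell_i:=\min_{x\in F}x_i,\qquad U_i:=\max_{x\in F}x_i.$$

### 6.1 Upper bound

**Theorem 11.** *Every game has a profile $a$, with $d=\sum_ia_i$, such that for every solution $\mu$, player $i$ and action $a_i'\in F_i$, the point $d'=d-a_i+a_i'$ satisfies*
$$\mu_i(F,d')-\ell_i\le2\,\big(\mu_i(F,d)-\ell_i\big).$$
*In particular, $\mu_i(F,d')-\mu_i(F,d)\le\frac12(U_i-\ell_i)$.*

The idea is to find prices at which each player's contribution is worth exactly as much as that player's payoff. A deviator can then gain at most the value of the contribution they withdraw.

*Proof.* The argument uses only feasibility and individual rationality. We may therefore translate each $F_i$ so that every coordinate has minimum zero on it. Then all actions are nonnegative and $\ell=0$.

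Fix $\varepsilon>0$. For a profile $a$ with sum $d$, let $\Lambda(a)$ be the set of probability vectors $\lambda$ such that
$$\lambda\cdot(a_i+\varepsilon\mathbf 1)=\lambda_i(d_i+n\varepsilon)\qquad\text{for all }i.\tag{4}$$
This set is nonempty. Indeed, the matrix with entries $(a_{i,j}+\varepsilon)/(d_j+n\varepsilon)$ is column stochastic, so it fixes some probability vector $\pi$. We can take $\lambda_j$ proportional to $\pi_j/(d_j+n\varepsilon)$. Moreover, $\Lambda$ has convex values and a closed graph.

Apply Kakutani's theorem to
$$(\lambda,a)\mapsto\Lambda(a)\times\prod_i\operatorname*{arg\,max}_{y\in F_i}\lambda\cdot y.$$
At a fixed point, $d$ maximizes $\lambda\cdot x$ over $F$. Also $\lambda\gg0$, because the left side of (4) is positive. For any $x\in F$ with $x\ge d-a_i$, it follows that
$$\lambda_i(x_i-d_i)\le\lambda_i(x_i-d_i+a_{i,i})\le\lambda\cdot(x-d+a_i)\le\lambda\cdot a_i\le\lambda_i(d_i+n\varepsilon).$$

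For $b\in C$, define $V_i(b):=\max\{x_i:x\in F,\ x\ge b\}=b_i+t_{e_i}(b)$. We have shown that $V_i(d-a_i)\le2d_i+n\varepsilon$. By (1), $V_i$ is continuous. Letting $\varepsilon\to0$ along a convergent subsequence of profiles gives a profile with $V_i(d-a_i)\le2d_i$ for all $i$.

Any deviation by player $i$ satisfies $d'\ge d-a_i$. Hence,
$$\mu_i(F,d')\le V_i(d-a_i)\le2d_i\le2\mu_i(F,d).$$
Finally, this gives $\mu_i(F,d')-\mu_i(F,d)\le\frac12\mu_i(F,d')\le\frac12U_i$. ∎

### 6.2 Lower bound

The preceding proof allows a deviator to capture all the surplus they release. The NBS ordinarily shares surplus, so one might expect a better bound for it. In the worst case, there is none.

**Theorem 12.** *For every integer $m\ge2$, there is a game, with a number of players depending on $m$, that has the following property under the symmetric NBS. At every profile, some player $i$ with $\ell_i=0$ and $U_i=2m$ receives at most $m+\frac12$ and can gain at least $m-1$ by deviating.*

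*Proof.* In Appendix B. ∎

The gain is at least a fraction $\frac12-\frac1{2m}$ of the player's range. The new payoff is positive and at least $1+\frac{m-1}{m+1/2}$ times the old one. Letting $m\to\infty$ shows that both constants in Theorem 11 are best possible.

The construction uses many bystanders who have no choices and only slight preferences about how the other players fare. Threatening the bystanders changes their relative influence on the Nash product. Whatever the others do, each active player can find a threat that makes the bystanders, taken together, favor that player.

## 7 Discussion

**The Bayesian model.** In Treutlein (2023, Sec. 5.2), a type's individual feasible set is obtained from its action set by rescaling coordinates. With $N\ge2$ universes, coordinate $t'$ of type $t$'s action is multiplied by $(N-1)p(t\mid t')+\mathbb 1_{t=t'}$. If all beliefs $p(t\mid t')$ are positive, this map is invertible, so every game above can be realized with one type per player. Thus, for any such prior with at least three types and any positive bargaining weights, there are action sets for which the NBS has no threat point.

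**The choice of solution.** Treutlein's version of the Kalai–Smorodinsky solution computes ideal payoffs over the whole feasible set (Sec. 3.4.2). With free disposal, this is the Kalai–Rosenthal solution from Proposition 7, which always has a threat point. The version of Kalai and Smorodinsky (1975) uses only individually rational outcomes, so it falls under Theorem 6. With three or more players, this detail of the definition decides whether existence is guaranteed.

**Randomization.** Threats in Definition 3 are already mixed actions. One could add a further lottery over threats and reveal its result before bargaining. If $\mu$ is continuous in $d$, that game has an equilibrium (Glicksberg, 1952). However, the compromise then depends on the results of the other players' lotteries, which causally disconnected agents cannot observe.

## 8 Conclusion and future work

Among strongly Pareto optimal solutions satisfying Axiom 4, threat points are guaranteed exactly for two players and the weighted Nash solutions. For the symmetric NBS with arbitrarily many players, the best general guarantee is that nobody can gain more than half of their payoff range. A theory of ECL based on exact threat points must therefore restrict the class of games or give up an axiom. Several questions remain:

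- What is the best approximation constant for a fixed number of players, in particular for three?
- Does some solution satisfying Axiom 4 achieve a constant below one half for all numbers of players?
- Which natural restrictions on individual feasible sets restore exact existence for the NBS?

## References

Chun, Y. and W. Thomson (1990). Bargaining with uncertain disagreement points. *Econometrica* 58.

Debreu, G. (1952). A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38.

Elliott, M. and B. Golub (2019). A network approach to public goods. *Journal of Political Economy* 127.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences* 38.

Foley, D. K. (1970). Lindahl's solution and the core of an economy with public goods. *Econometrica* 38.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3.

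Harsanyi, J. C. (1963). A simplified bargaining model for the n-person cooperative game. *International Economic Review* 4.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8.

Kalai, E. and R. W. Rosenthal (1978). Arbitration of two-party disputes under ignorance. *International Journal of Game Theory* 7.

Kalai, E. and M. Smorodinsky (1975). Other solutions to Nash's bargaining problem. *Econometrica* 43.

Kaneko, M. and W. Mao (1996). N-person Nash bargaining with variable threats. *Japanese Economic Review* 47.

Nash, J. (1953). Two-person cooperative games. *Econometrica* 21.

Oesterheld, C. (2017). Multiverse-wide cooperation via correlated decision making. Foundational Research Institute.

Peters, H. and E. van Damme (1991). Characterizing the Nash and Raiffa bargaining solutions by disagreement point axioms. *Mathematics of Operations Research* 16.

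Raiffa, H. (1953). Arbitration schemes for generalized two-person games. In *Contributions to the Theory of Games II*.

Saijo, T. (1988). Strategy space reduction in Maskin's theorem: sufficient conditions for Nash implementation. *Econometrica* 56.

Tijs, S. H. and M. J. M. Jansen (1982). On the existence of values for arbitration games. *International Journal of Game Theory* 11.

Treutlein, J. (2023). Modeling evidential cooperation in large worlds. arXiv:2307.04879.

## Appendix A. Proof of Theorem 9

**Sufficiency.** Fix $F$ and write $f(d)=\mu_1^\nu(F,d)$. If the Pareto frontier is a single point, the outcome is constant. Otherwise, let $[\underline t,\overline t]$ be player 1's range of payoffs on the frontier. All but finitely many frontier points are regular. By Lemma 8, for $t\in(\underline t,\overline t]$,
$$\{d\in F:f(d)\ge t\}=\bigcap_{x\text{ regular},\ x_1<t}\{d\in F:L_x(d)\ge0\}.$$
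For other values of $t$, the upper level set is $F$ or empty. So all upper level sets are closed and convex. The same argument with reversed inequalities applies to lower level sets. Thus $f$ is continuous and quasiconcave, and by symmetry so is $\mu_2^\nu(F,\cdot)$. The Debreu–Fan–Glicksberg theorem gives a threat point.

**Necessity.** Suppose $\mu(F,d^*)\ne\mu^\nu(F,d^*)$. Both points are strongly Pareto optimal, so after renaming the players we may assume that $\mu$ gives player 1 more. Choose a regular point $x$ with
$$\mu_1^\nu(F,d^*)<x_1<\mu_1(F,d^*).$$
It lies strictly between two individually rational frontier points, so $x\gg d^*$. Translate so that $x=0$. Let $E$ be the edge through $0$, with normal $\lambda\gg0$, and let $C=F-\mathbb R^2_{\ge0}$.

**Step 1: two nearby disagreement points.** For $t\in[0,1]$, put $\varphi(t):=\mu_1(F,td^*)$. Then $\varphi(1)>0$. For small $t>0$, the set $D(F,td^*)$ is a triangle with hypotenuse in $E$. Lemmas 5 and 8 give $\varphi(t)=tL_0(d^*)<0$. Fix $t_0\in(0,1)$ with $\varphi(t_0)<0$.

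Choose $p^0,q^0\in E$ with $p^0_1<0<q^0_1$, close enough to $0$ that $p^0,q^0\ge t_0d^*$. Note that $p^0_2>0$. Divide $[t_0,1]$ into equal steps of length $\delta$, so small that $z:=-\delta d^*\gg0$ satisfies
$$z_1<-\varphi(t_0),\qquad z_1\le q_1^0,\qquad z_2\le p_2^0.\tag{5}$$
Let $s$ be the first grid point with $\varphi(s+\delta)>\varphi(s)$. It exists because $\varphi(1)>\varphi(t_0)$, and it satisfies $\varphi(s)\le\varphi(t_0)$. Set
$$A:=sd^*,\qquad B:=(s+\delta)d^*=A-z.$$

**Step 2: the game.** Define the polytopes
$$P:=\{y\in D(F,B):y_1\le0\le y_2\},\qquad Q:=\{y\in D(F,B):y_2\le0\le y_1\},$$
and let
$$F_1:=\operatorname{conv}\big(P\cup(A-Q)\big),\qquad F_2:=A-F_1=\operatorname{conv}\big(Q\cup(A-P)\big).$$
I claim that $F':=F_1+F_2$ satisfies
$$D(F,B)\subseteq F'\subseteq C.\tag{6}$$

The set $D(F,B)$ is the union of $P$, $Q$ and the box $\{y:B\le y\le0\}$. Both $P$ and $Q$ contain $0$. A point $y$ in the box is the sum of $(y_1,0)\in P$ and $(0,y_2)\in Q$. Hence $D(F,B)\subseteq P+Q\subseteq F'$.

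For the second inclusion, let $p\in P$ and $q\in Q$. By (5) and $A\le t_0d^*$,
$$A-q\le(A_1,z_2)\le p^0\in P,\qquad A-p\le(z_1,A_2)\le q^0\in Q.$$
So every point of $F'$ is weakly dominated by a point of $P+Q$, and it suffices to show that $p+q\in C$. Take any inequality $\eta\cdot y\le c$ defining $C$, and write $\eta=(\eta_2/\lambda_2)\lambda+\theta e_1$. We have $\lambda\cdot p\le0$ and $\lambda\cdot q\le0$. If $\theta\ge0$, then $\eta\cdot p\le0$. If $\theta<0$, then $\eta\cdot q\le0$. Since $p,q\in C$, in either case $\eta\cdot(p+q)\le c$. This proves (6).

By (6) and locality, $\mu_1(F',A)=\varphi(s)$ and $\mu_1(F',B)=\varphi(s+\delta)$.

**Step 3: player 1 can always obtain more than $\varphi(s)$.** Let $a_2\in F_2$. If $a_{2,1}>-z_1$, player 1 chooses $0$. By individual rationality and (5), this yields at least $a_{2,1}>\varphi(t_0)\ge\varphi(s)$.

Now suppose $a_{2,1}\le-z_1$. Let $\pi(y):=z_2y_1-z_1y_2$, a linear functional that vanishes on $z$ and $A$. The convex set $F_2^+:=\{y\in F_2:y_1\ge0\}$ contains $Q$, and in particular $0$. For $p\in P$, the point $p':=(B_1,p_2)$ also lies in $P$, and
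$$A-p'\in F_2^+,\qquad0\le\pi(A-p)\le\pi(A-p').$$
The interval $\pi(F_2^+)$ therefore contains both $\pi(Q)$ and $\pi(A-P)$, so it equals $\pi(F_2)$.

It follows that $a_2+tz\in F_2^+$ for some real $t$. Since $a_{2,1}\le-z_1$, we must have $t\ge1$. By convexity, $a_2+z\in F_2$. Player 1 can thus choose
$$B-a_2=A-(a_2+z)\in F_1$$
and receive $\varphi(s+\delta)>\varphi(s)$.

**Step 4: there is no threat point.** Against any $a_1\in F_1$, player 2 can choose $A-a_1\in F_2$ and receive $\mu_2(F',A)$. At a threat point, player 2 would hence receive at least $\mu_2(F',A)$. By Step 3, player 1 would receive strictly more than $\mu_1(F',A)$. This contradicts the strong Pareto optimality of $\mu(F',A)$. ∎

## Appendix B. Proof of Theorem 12

**Step 1: the traders.** There are $k:=2m+1$ *traders*. Each has $m$ units to give to other traders, at most one unit per recipient. That is, trader $i$ chooses
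$$x^i\in X_i:=\Big\{x\in[0,1]^k:x_i=0,\ \sum_jx_j\le m\Big\}.$$
I claim that
$$\sum_iX_i=X:=\Big\{x\in[0,2m]^k:\sum_jx_j\le km\Big\}.$$
The inclusion in $X$ is clear. Conversely, the sum is convex and closed under lowering coordinates towards zero. So it suffices to realize the vertices of the face of $X$ on which $\sum_jx_j=km$.

Such a vertex gives $2m$ to each member of a set $J$ of $m$ traders, gives $m$ to one further trader, and gives nothing to the rest. To realize it, let everyone give one unit to each member of $J$ other than themselves. Each member of $J$ has one unit left and gives it to the further trader. This proves the claim.

**Step 2: the bystanders.** For $l=1,\dots,k^2$, let $\theta_l:=l/k^2$, and let $i(l)\in\{1,\dots,k\}$ be congruent to $l$ modulo $k$. The Cauchy matrix $\big(1/(c+\theta_l)\big)_{c,l=1}^{k^2}$ is invertible. So there are vectors $w_1,\dots,w_{k^2}\in\mathbb R^k$ with
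$$\sum_{c=1}^{k^2}\frac{w_c}{c+\theta_l}=e_{i(l)}\qquad\text{for every }l.\tag{7}$$

For each $c=1,\dots,k^2$, add $R$ *bystanders* of class $c$, whose only action is $0$. Besides $x^i$, each trader now also chooses numbers $0\le t_i\le s_i\le1$. This action gives the traders the vector $x^i$, and gives each bystander of class $c$ the payoff
$$\varepsilon\,w_c\cdot x^i-cs_i-t_i.$$
This defines a game in the sense of Definition 2. Every trader has $\ell_i=0$ and $U_i=2m$.

To choose $\varepsilon$ and $R$, consider the functions
$$G(x):=\sum_c\log\big(S(c+\theta_l)+\varepsilon\,w_c\cdot(x-b)\big),$$
where $S\in[1,k]$, $l\in\{1,\dots,k^2\}$ and $x,b\in X$. By (7), $\varepsilon^{-1}\nabla G(x)\to e_{i(l)}/S$ as $\varepsilon\to0$, uniformly in these variables. Fix $\varepsilon>0$ so small that all arguments of the logarithms are positive and, for $i=i(l)$ and all $j\ne i$,
$$\partial_iG>0,\qquad\partial_iG-\partial_jG\ge\frac{\varepsilon}{2k}.\tag{8}$$
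Then fix an integer $R\ge4k^2/\varepsilon$.

**Step 3: choosing a deviator.** Take any profile. Let $d,y\in X$ be the traders' disagreement payoffs and NBS payoffs, respectively. Let $\omega_i:=m-\sum_jx^i_j$ be the amount that trader $i$ withholds, and put $\Omega:=\sum_i\omega_i$. Then $\sum_jd_j=km-\Omega$, so the nonnegative gains $y_j-d_j$ sum to at most $\Omega$.

Consider the two traders with the lowest payoffs $y_j$. Each receives at most $km/(k-1)=m+\frac12$. Their two values of $y_j-d_j+\omega_j$ sum to at most $2\Omega$. Hence, one of them, say $i$, satisfies
$$y_i\le m+\tfrac12,\qquad y_i\le d_i+\Omega-\omega_i.\tag{9}$$

**Step 4: the deviation.** Trader $i$ switches to $x^i=0$ and $s_i=1$. Write $S=\sum_js_j\in[1,k]$ and $T=\sum_jt_j$. As $t_i$ ranges over $[0,1]$, the ratio $T/S$ covers a closed subinterval of $[0,1]$ of length $1/S\ge1/k$. This interval contains $k$ consecutive points $\theta_l$. Trader $i$ can therefore choose $t_i$ so that $T/S=\theta_l$ with $i(l)=i$.

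Let $b\in X$ be the traders' new disagreement payoffs. Then $b_i=d_i\le m+\frac12<2m$, and $b_j\le2m-1$ for $j\ne i$. Moreover,
$$\sum_jb_j=km-\Omega-(m-\omega_i)\le km-m.\tag{10}$$
So some $x\in X$ satisfies $x\gg b$.

Any $x\in X$ can be realized with all $s_j=t_j=0$, which is the best way of realizing it for every bystander. A bystander of class $c$ then gains $S(c+\theta_l)+\varepsilon\,w_c\cdot(x-b)>0$. Thus all players can gain, and the traders' new NBS payoffs $x$ maximize
$$\sum_j\log(x_j-b_j)+R\,G(x)\qquad\text{over }x\in X\text{ with }x\gg b.$$

**Step 5: the gain.** If $x_i=2m$, then (9) gives $x_i-y_i\ge m-\frac12$, and we are done.

Suppose $x_i<2m$. By (8), the objective is strictly increasing in $x_i$, so $\sum_jx_j=km$. Moving a small amount from any trader $j\ne i$ to trader $i$ is feasible and cannot raise the objective. Hence,
$$\frac1{x_j-b_j}\ge R\,(\partial_iG-\partial_jG)\ge\frac{R\varepsilon}{2k}\ge2k.$$
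The other traders therefore gain at most $\frac12$ in total. Using (10) and then (9),
$$x_i\ge km-\sum_{j\ne i}b_j-\tfrac12=d_i+\Omega+m-\omega_i-\tfrac12\ge y_i+m-\tfrac12.$$
In both cases, trader $i$ gains more than $m-1$. ∎
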